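\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gv}{\Gamma_{\rm v}}
\newcommand{\Gc}{\Gamma_{\rm c}}
\newcommand{\Ge}{\Gamma_{\rm e}}

\begin{document}
\title{When does the replica criterion at $\rho=1$ give exact exponents?\\
A method of types for regular low-density parity-check codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallager's bound on the decoding error probability is a moment of order $0<\rho\le1$ of a partition function. In the replica evaluation of this moment, competing saddle points are selected by an empirical comparison of their slopes at $\rho=1$. We prove that this rule becomes exact once codewords are sorted by their local statistics on the Tanner graph. In the limit of large depth of these statistics, the exponent of each class is affine in $\rho$ throughout $[0,1]$, and its slope is the largest one offered by a replica symmetric solution. For the regular configuration ensemble of any degrees, and binary-input symmetric channels with finite output alphabet, this gives the exact exponents of the averaged Gallager bound and of the averaged maximum-likelihood error probability, with competitors of relative weight below a fixed $\delta\in(0,1/2)$ left out. We assume neither convexity, nor replica symmetry of the code, nor a range of noise levels. The formulas contain an optimization over the depth, and we do not show that they reduce to a single replica symmetric expression.
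\end{abstract}

\section{Introduction}
The error probability of a code is a quantity that information theory and statistical mechanics approach from different sides. Gallager \cite{Gal65} bounded it by a fractional moment $\E Z^\rho$ of a sum over competing codewords, and removed the fractional power by Jensen's inequality. For independent codewords this step costs nothing. For low-density parity-check (LDPC) codes \cite{Gal63}, the replica evaluation of the moment predicts a real loss \cite{KSNS,Kab}. Related replica and cavity calculations address the error probability itself \cite{SMSK,MR}.

Kabashima \cite{Kab} identified the main obstacle to justifying this evaluation. Several replica symmetric (RS) saddle points meet at $\rho=1$, and one of them must be continued to $\rho<1$. Solvable models \cite{OK} suggest taking the one on which $\ln\E Z^\rho$ has the largest slope at $\rho=1$. He left open why a comparison at this single point should govern smaller values of $\rho$.

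Rigorous bounds on the maximum-likelihood (ML) exponent of LDPC ensembles have mostly been derived from the first two moments of weight or stopping set enumerators \cite{MB,SS,BB,GB}. They leave a gap near the threshold. Interpolation determines conditional entropies and limiting free energies under convexity assumptions \cite{Mon05,GMU,BGT,CKPZ,CHL}. A separate line of work counts labelings of random graphs with prescribed local statistics. The expected number is known \cite{Bow,BC}. For the existence of such a labeling, entropy inequalities give necessary conditions \cite{BS}, and a second moment calculation gives a sufficient one \cite{BBS}.

We determine the exponent of the probability that such a labeling exists, and with it all moments of order $0\le\rho\le1$. The answer is Kabashima's rule, applied separately to each class of local statistics. This yields a method of types for sparse graphs, and exact error exponents for all degrees and noise levels. Alphabets are finite throughout, and codewords of small weight are left out as specified in section 2.

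Section 2 fixes the framework and recalls the conventional method of types. Section 3 introduces local types and states the results. Section 4 extracts RS solutions from planted ensembles. Section 5, which contains the main new argument, turns an RS solution into a first moment bound. The theorems are proved in section 6 and discussed in section 7. A cavity calculation is deferred to the appendix.

\section{Framework of channel coding}
\subsection{Code ensemble and Gallager's bound}
Fix $j,k\ge2$, and let $N$ run through the multiples of $k$. There are $N$ variable nodes with $j$ sockets each and $jN/k$ check nodes with $k$ sockets each. The graph $G$ is a uniformly random matching of the two sets of sockets. The code ${\cal C}$ consists of the words $x\in\{0,1\}^N$ that have even parity at every check.

The channel $P(y|x)$ is memoryless and symmetric, has a finite output alphabet, and is not noiseless. We may assume that the zero word is sent. The received letters are then independent with law $W=P(\cdot|0)$, whose support we denote by ${\cal Y}$.

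Rare codewords of small weight make the plain ensemble average decay only algebraically \cite{MB}. We therefore fix $0<\delta<1/2$ and, for $\lambda>0$, put
\begin{align*}
Z&=\sum_{x\in{\cal C},\ |x|\ge\delta N}\left(\frac{P(y|x)}{P(y|0)}\right)^{\lambda},\\
P_\delta(G)&=\Pr\nolimits_y\{P(y|x)\ge P(y|0)\text{ for some }x\in{\cal C}\text{ with }|x|\ge\delta N\}.
\end{align*}
Gallager's bound is $P_\delta\le\E_yZ^\rho$. If the minimum distance is at least $\delta N$, the ML error probability $P_e$ lies between $P_\delta/2$ and $P_\delta$.

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and divergence, and $h$ for the binary entropy function. We set $0^0=0$.

\subsection{Conventional method of types}
For independent codewords, let $\cN$ count the competitors that have a given joint type with $y$. Let $e^{-Nd}$ be the probability of the corresponding output type, and let $e^{N\sigma}$ be the mean of $\cN$ given that type. For $0\le\rho\le1$ the exponent of $\E\cN^\rho$ is
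\begin{equation}
-d+\min\{\rho\sigma,\sigma\};\label{classical}
\end{equation}
see \cite{CK,Mer}. The two lines are the two RS solutions of \cite{Kab}, restricted to one type. They meet at $\rho=1$, and the one of larger slope is correct on the whole interval. We seek the counterpart of (\ref{classical}) for codewords that are correlated through a sparse graph.

\section{Performance assessment by local types}
\subsection{Local types}
For the moment let $x$ take letters in any finite alphabet ${\cal X}$, with no parity constraint. Let $\mathbb T$ be the infinite $(j,k)$-biregular tree. A \emph{process} is a law of letters $(y,x)$ on its variable nodes that is invariant under the automorphisms preserving the two kinds of node. Processes form a compact space in the weak topology. Pulling back the letters of $(G,y,x)$ by a uniformly random covering map $\mathbb T\to G$ gives its \emph{empirical process}. For a set $\cO$ of processes, $\cN_\cO(G,y)$ denotes the number of $x$ whose empirical process lies in $\cO$.

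Suppose that the edges are colored from a finite set. The \emph{label} of a variable is $(y,a_1,\dots,a_j)$ and that of a check is $(a_1,\dots,a_k)$, where the $a_i$ are the incident colors. A \emph{type} $\Gamma$ consists of laws $\Gv,\Gc$ for these labels that are exchangeable in the colors and have a common color marginal $\Ge$. Put
\[
F(\Gamma)=H(\Gv)+\frac jkH(\Gc)-jH(\Ge)+\E_{\Gv}\ln W(y).
\]
A uniform matching respects given socket colors with frequencies $\Ge$ with probability $e^{-jNH(\Ge)+O(\ln N)}$. Counting the labels therefore gives the \emph{first moment bound}: for every $\epsilon>0$ and large $N$, the expected number of colorings of $(G,y)$ whose symmetrized empirical type is sufficiently close to $\Gamma$ is at most $e^{N(F(\Gamma)+\epsilon)}$.

Removing an edge of $\mathbb T$ leaves two rooted branches. Truncate each at distance $r-1$ from its root, and record both, with their letters, up to isomorphism. This pair is the \emph{depth-$r$ color} of the edge, an element of a finite set $\cA_r$. A label is \emph{consistent} if, at each socket, the branch on the node's side is the one assembled from the node's letters and the opposite branches at the other sockets. The types supported on consistent labels form a rational polytope ${\cal T}_r$.

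If consistent labels are joined along equal colors, induction on the depth shows that these colors are the true depth-$r$ colors of the resulting letters. For a finite graph this is understood in the universal cover. In particular, each $\Gamma\in{\cal T}_r$ defines a process, its \emph{Markov chain}, in which each new label is drawn conditionally on the color of the edge leading to it. Conversely, a process $Q$ has a depth-$r$ type $\Gamma_r(Q)\in{\cal T}_r$. We write $F_r=F(\Gamma_r(Q))$. These constructions are those of \cite{Bow,BC}.

\subsection{Replica symmetric solutions at $\rho=1$}
Fix a type and discard the colors of probability zero. Let $\pi$ and $\hat\pi$ be laws of probability vectors on the colors, both with mean $\Ge$. With independent $y\sim W$, $\nu,\nu_i\sim\pi$ and $\hat\nu,\hat\nu_i\sim\hat\pi$, define
\[
z_{\rm v}=\sum_{a}\frac{\Gv(y,a)}{W(y)}\prod_{i=1}^j\frac{\hat\nu_i(a_i)}{\Ge(a_i)},\quad
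z_{\rm c}=\sum_a\Gc(a)\prod_{i=1}^k\frac{\nu_i(a_i)}{\Ge(a_i)},\quad
z_{\rm e}=\sum_a\frac{\nu(a)\hat\nu(a)}{\Ge(a)}.
\]
The RS expression for the exponent of the $\rho$th moment of the number of colorings of type $\Gamma$ is
\[
\rho F(\Gamma)+\ln\E z_{\rm v}^\rho+\frac jk\ln\E z_{\rm c}^\rho-j\ln\E z_{\rm e}^\rho.
\]
At $\rho=1$ its value is $F(\Gamma)$ and its slope is $F(\Gamma)+B(\pi,\hat\pi)$, where
\begin{equation}
B(\pi,\hat\pi)=\E[z_{\rm v}\ln z_{\rm v}]+\frac jk\E[z_{\rm c}\ln z_{\rm c}]-j\E[z_{\rm e}\ln z_{\rm e}].\label{B}
\end{equation}

The saddle point equations at $\rho=1$ have a Bayesian form, as in \cite{MM}. A \emph{$\pi$-observation} of a color $a$ is a vector drawn from $\pi(d\nu)\nu(a)/\Ge(a)$. We call $(\pi,\hat\pi)$ a \emph{solution} if both of the following hold.
\begin{itemize}
\item Under $\Gv$, the posterior of $a_1$ given $y$ and independent $\hat\pi$-observations of $a_2,\dots,a_j$ has law $\pi$.
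\item Under $\Gc$, the posterior of $a_1$ given independent $\pi$-observations of $a_2,\dots,a_k$ has law $\hat\pi$.
\end{itemize}
These equations and $B$ are weakly continuous, and exact observation of the colors is always a solution. The criterion of \cite{Kab} thus selects
\begin{equation}
J(\Gamma)=\max\{B(\pi,\hat\pi):(\pi,\hat\pi)\text{ is a solution}\}.\label{J}
\end{equation}
We write $J_0(\Gamma)$ for the same quantity when $y$ is not observed. Formally, $(y,x)$ then plays the role of $x$, and the observed alphabet has one letter.

\subsection{Exact exponents}
\begin{theorem}\label{main}
Let $j,k\ge2$, let ${\cal X}$ and ${\cal Y}$ be finite, and let $Q$ be a process. The numbers $F_r$ decrease to a limit $F(Q)$. If $F(Q)>-\infty$, then $J(\Gamma_r(Q))$ converges to a finite limit $J(Q)$, and for every $0\le\rho\le1$,
\[
\inf_{\cO}\liminf_{N\to\infty}\frac1N\ln\E\cN_\cO^\rho
=\inf_{\cO}\limsup_{N\to\infty}\frac1N\ln\E\cN_\cO^\rho
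=\rho F(Q)-(1-\rho)J(Q),
\]
where $\cO$ runs over the neighborhoods of $Q$. If $F(Q)=-\infty$, both infima are $-\infty$.
\end{theorem}

For codes, let ${\cal K}$ be the set of types in $\bigcup_r{\cal T}_r$ under which the checks are satisfied and $P(y|x)>0$ almost surely, and $\Pr(x=1)\ge\delta$. Put $U(\Gamma)=\E_\Gamma\ln[P(y|x)/P(y|0)]$.

\begin{theorem}\label{codes}
In the setting of section 2.1, for all $\lambda>0$ and $0<\rho\le1$,
\begin{equation}
\lim_{N\to\infty}\frac1N\ln\E Z^\rho
=\sup_{\Gamma\in{\cal K}}\{\rho F(\Gamma)+\rho\lambda U(\Gamma)-(1-\rho)J(\Gamma)\}.\label{gallager}
\end{equation}
For all $0<\theta\le1$,
\begin{equation}
-\lim_{N\to\infty}\frac1{\theta N}\ln\E P_\delta^\theta
=E_\theta:=\inf_{\Gamma\in{\cal K},\ U(\Gamma)\ge0}
\Big\{J(\Gamma)+\frac{1-\theta}{\theta}J_0(\Gamma)\Big\}.\label{exponent}
\end{equation}
In particular, the average error exponent is $\inf\{J(\Gamma):\Gamma\in{\cal K},\ U(\Gamma)\ge0\}$.
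\end{theorem}

Small values of $\theta$ suppress atypical codes, as in \cite{SMSK,MR}. Let $E_*=\lim_{\theta\downarrow0}E_\theta$.

\begin{corollary}\label{typical}
Let $3\le j<k$, let $\delta$ be sufficiently small, and let $\epsilon>0$. With probability tending to one, a code from the ensemble has $P_e\le e^{-N(E_*-\epsilon)}$, while deleting a suitable set of $o(N)$ of its checks gives a code with $P_\delta\ge e^{-N(E_*+\epsilon)}$.
\end{corollary}

\section{Analysis of planted ensembles}
\subsection{Entropy and approximation by Markov chains}
A \emph{realization} of $\Gamma\in{\cal T}_r$ specifies, for every $N$, lists of $N$ variable labels and $jN/k$ check labels. The labels must be consistent, each color must occur equally often on the two sides, and the symmetrized frequencies must tend to $\Gamma$. Realizations exist: approximate $\Gamma$ by rational types, fill the bounded remainder with the labels of a constant configuration, and diagonalize.

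The \emph{planted ensemble} assigns the labels to nodes, and the colors to sockets, in random order. It then draws a uniform color-preserving matching. Let $D_N$ be the divergence of the planted law of $(G,y)$ from the original law. The count behind the first moment bound gives
\begin{equation}
H(x|G,y)=D_N+NF(\Gamma)+o(N).\label{planted}
\end{equation}

Now let $\Gamma=\Gamma_r(Q)$ and $r'\le r$. Denote the depth-$r'$ labels by $Y'$. The pair $(G,Y')$ determines $(G,y,x)$, so its entropy is $\ln(jN)!+N(F_r-\E_Q\ln W(y))+o(N)$. Bounding $H(Y')$ by the logarithm of the number of arrangements of the labels, we obtain
\begin{equation}
\E D\big(P_{G|Y'}\,\big\|\,\text{uniform matching preserving the colors of }Y'\big)
\le N(F_{r'}-F_r)+o(N).\label{gap}
\end{equation}
In particular, $F_r$ is nonincreasing.

We use the following concentration inequality \cite{Mau}. Suppose that a function of independent uniform permutations of total size $n$ changes by at most $\Delta$ under a transposition. Then it deviates from its mean by at least $u$ with probability at most $2\exp(-u^2/(Cn\Delta^2))$, where $C$ is universal.

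\begin{lemma}\label{tv}
On a ball of radius $d$, the depth-$r$ coloring of $Q$ and the Markov chain of $\Gamma_r(Q)$ differ in total variation by at most $C_d\sqrt{F_r-F(Q)}$. Here $C_d$ depends only on $d,j,k$.
\end{lemma}
\begin{proof}
Take an event for such a ball whose two probabilities differ by $u$. Under a uniform matching preserving the depth-$r$ colors, local exploration shows that its empirical frequency has asymptotically the Markov mean. A transposition changes the frequency by $O_d(1/N)$. Under the planted ensemble of $\Gamma_R(Q)$ with $R$ large, the frequency tends to the $Q$-probability. The concentration inequality makes the divergence between these two laws at least $Nu^2/C_d^2-o(N)$. Compare this with (\ref{gap}) for the depths $r\le R$.
\end{proof}

\subsection{Solutions supplied by the cavity method}
For $t\le1$, define a \emph{$t$-solution} by making each observation in section 3.2 available only with probability $t$, independently. Define $B_t$ by keeping each factor of the products in $z_{\rm v}$ and $z_{\rm c}$ with probability $t$, and multiplying the last term of (\ref{B}) by $t$. Bayes' formula gives
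\begin{equation}
B_t+F(\Gamma)+(1-t)jH(\Ge)=H_{\rm v}+\frac jkH_{\rm c}-tjH_{\rm e}.\label{bethe}
\end{equation}
Here $H_{\rm v}$ and $H_{\rm c}$ are the conditional entropies of a label given its available observations and, for a variable, $y$. The term $H_{\rm e}$ is the conditional entropy of a color given both a $\pi$-observation $\nu$ and a $\hat\pi$-observation $\hat\nu$. In every mutual information below, $(\nu,\hat\nu)$ denotes such a pair of conditionally independent observations of one color.

\begin{proposition}\label{cavity}
Take a realization of $\Gamma_r(Q)$, a number $0<t<1$ and depths $r_0,r_1\le r$. Let $b$ be the depth-$r_0$ color. There is a random $t$-solution with
\begin{align}
\E B_t&\ge\limsup_N D_N/N-(1-t)j\ln|\cA_{r_1}|-(F_{r_1}-F_r),\label{cav1}\\
\E I(\nu;\hat\nu|b)&\le\frac{F_{r_0}-F_r}{(1-t)j}.\label{cav2}
\end{align}
\end{proposition}
The proof is in the appendix. The significance of (\ref{cav2}) is that, however large $r$ is, the two sides of an edge interact essentially through the fixed alphabet $\cA_{r_0}$.

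\section{From a replica symmetric solution to a counting bound}
Define
\[
g(Q)=\inf_\cO\limsup_N\frac1N\ln\Pr\{\cN_\cO\ge1\}.
\]
A graph that carries $Q$ also carries every coloring obtained from $Q$ by a local rule, so the first moment bound may be applied to that coloring \cite{BS}. We shall construct a coloring whose $F$ is close to $-B$. There are three difficulties. Messages have infinite entropy, they need not be local functions of the letters, and $Q$ need not be a Markov chain.

\subsection{Systems of messages}
Consider an invariant random object on $\mathbb T$ that consists of letters $y$, independent edge states (open with probability $s$), and data on directed edges. The branch from which a directed edge $e$ emanates is said to lie \emph{behind} $e$, and $\bar e$ denotes the reversed edge.

The \emph{past} of $e$ comprises the datum on $e$, the letters and states behind $e$, and the data on the edges behind $e$ that point toward it. It does not include the state of $e$. We assume two independence properties.
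\begin{itemize}
\item The states of the edges at a node are independent of its letter and the pasts of the edges entering it, taken together.
\item The state of $e$ is independent of the pair of pasts of $e$ and $\bar e$.
\end{itemize}
We regard branches as unordered. This changes none of the informations below, since by invariance the orderings of disjoint branches are independent and uniform given their isomorphism classes.

A \emph{system} $\cL$ assigns to each directed edge, equivariantly, a $\sigma$-algebra $\cL_e$ contained in its past. Let $(S\cL)_e$ be generated by the letter at the tail of $e$, the states of the other edges entering the tail, and the $\cL_{e'}$ on those that are open. We call $\cL$ \emph{closed} if $S\cL\subset\cL$. Put
\[
B_s(\cL)=\E_AD\Big(P_{y,\cL_A}\Big\|W\otimes\prod_{i\in A}P_{\cL_i}\Big)
+\frac jk\E_AD\Big(P_{\cL_A}\Big\|\prod_{i\in A}P_{\cL_i}\Big)
-sjI(\cL_e;\cL_{\bar e}).
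\]
Here $A$ is the set of open edges entering a variable in the first term, and a check in the second. By the chain rule, replacing one incoming $\cL_e$ by $\cM_e\subset\cL_e$ lowers the averaged divergence at that node by at most
\begin{equation}
sI\big(\cL_e;(S\cL)_{\bar e}\,\big|\,\cM_e\big).\label{drop}
\end{equation}
This remains true if other inputs have already been reduced.

\begin{lemma}\label{monotone}
Let $\cL$ be closed with $I(\cL_e;\cL_{\bar e})<\infty$, and let $\cM\subset\cL$. Then
\[
B_s(\cM)\ge B_s(\cL)-jX,\qquad X=I(\cL_e;\cL_{\bar e}|\cM_e,\cM_{\bar e}).
\]
If also $S\cL\subset\cM$, then $B_s(\cM)\ge B_s(\cL)$.
\end{lemma}
\begin{proof}
Put $\alpha=I(\cL_e;\cM_{\bar e}|\cM_e)$ and $\bar\alpha=I(\cL_{\bar e};\cM_e|\cM_{\bar e})$. The information across an edge drops by $\alpha+\bar\alpha+X$. By (\ref{drop}), the two node terms together drop by at most $sj(\alpha+\bar\alpha+2X)$. When $S\cL\subset\cM$, they drop by at most $sj(\alpha+\bar\alpha)$.
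\end{proof}
The second assertion is a form of the monotonicity of the potential under density evolution \cite{KYMP}.

\subsection{Reduction to a finite alphabet}
Simply rounding the messages does not suffice. A rounded output is not determined by the rounded inputs, and its remaining entropy enters $F$. We therefore round and regenerate repeatedly until this entropy disappears. The total loss turns out to be small, regardless of the number of repetitions.

\begin{lemma}\label{finite}
Let $\cL$ be closed. Let $\xi_e$ be equivariant, finite-valued and $\cL_e$-measurable, with
$I(\cL_e;\cL_{\bar e})<I(\xi_e;\xi_{\bar e})+\eta$.
Then some finite edge coloring, which is an equivariant measurable function of the object, has a type with
\[
F\le-B_s(\cL)+2j\eta+jh(s).
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Fix $\gamma>0$ and put $\cL^0=\cL$. Given $\cL^i$, let $p^i_e$ be the posterior vector of $\xi_e$ given $\cL^i_e$. Let $V^i_e$ be its cell in a cubic grid with cells of diameter $\gamma$. The position of the grid is chosen below. Let $\cM^i$ be the smallest closed system that makes $V^i$ measurable, and put $\cL^{i+1}=S\cM^i$. All these systems are closed, and
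\[
\cL^i\supset\cM^i\supset\cL^{i+1}.
\]
Since cells are convex, $q^i_e=\E[p^i_e|\cM^i_e]$ satisfies $|p^i_e-q^i_e|\le\gamma$.

\emph{Total loss.} Let $P$ be the joint law of $(\cL_e,\cL_{\bar e})$, and $P^\otimes$ the product of its marginals. Mix the density of $(\xi_e,\xi_{\bar e})$ relative to $P^\otimes$ with a small constant. This gives a strictly positive function $\kappa$ such that the probability law $\tilde P=\kappa(\xi_e,\xi_{\bar e})P^\otimes$ satisfies $\eta_0:=D(P\|\tilde P)<\eta$. Extend $\kappa$ bilinearly to probability vectors. Constants $C$ below depend only on $\kappa$, the alphabet of $\xi$, and $j$.

Let $P_i,\tilde P_i,P_i^\otimes$ be the conditional laws of the $\cL^i$-pair given the $\cM^i$-pair. Write $p,q$ for the two posteriors on $e$, and $\bar p,\bar q$ for those on $\bar e$. Relative to $P_i^\otimes$, the law $\tilde P_i$ has density $\kappa(p,\bar p)/\kappa(q,\bar q)$. Let $R_i$ be the product law with density $\kappa(p,\bar q)\kappa(q,\bar p)/\kappa(q,\bar q)^2$. By bilinearity,
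\[
\left|\frac{d\tilde P_i}{dR_i}-1\right|
=\left|\frac{\kappa(p,\bar p)\kappa(q,\bar q)}{\kappa(p,\bar q)\kappa(q,\bar p)}-1\right|
\le C|p-q|\,|\bar p-\bar q|.
\]
Hence $\chi^2(\tilde P_i\|R_i)\le C\gamma^2\,\E[|\bar p-\bar q|^2\mid\cM^i_{\bar e}]$.

Let $X_i$ be the quantity in lemma \ref{monotone} for $\cM^i\subset\cL^i$. Mutual information is at most the divergence from any product law. Moreover, the variational formula for divergence gives $D(P_i\|R_i)\le2D(P_i\|\tilde P_i)+\ln(1+\chi^2(\tilde P_i\|R_i))$. Therefore
\[
X_i\le2\E D(P_i\|\tilde P_i)+C\gamma^2\E|p^i_{\bar e}-q^i_{\bar e}|^2.
\]
The systems are nested. The divergences consequently sum to at most $\eta_0$ by the chain rule, and the squared martingale increments sum to at most one. Lemma \ref{monotone} now yields, for every $i$,
\begin{equation}
B_s(\cM^i)\ge B_s(\cL)-2j\eta_0-C\gamma^2.\label{loss}
\end{equation}

\emph{Stopping.} Fix $\beta>0$. By averaging over translations, position each grid so that $p^i_e$ lies within $\beta$ of a cell wall with probability at most $C\beta/\gamma$. The reverse martingale $p^i_e$ converges. For large $i$, the cell of $p^{i+1}_e$ therefore equals $V^i_e$ except with probability $C\beta/\gamma+\beta$. Given $\epsilon>0$, a sufficiently small $\beta$ and Fano's inequality yield, in both edge directions,
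\begin{equation}
H\big(V^i_e\,\big|\,(S\cM^i)_e\big)<\epsilon.\label{residual}
\end{equation}

\emph{Counting.} For this $i$, let $w_e$ record $V^i_e$ and the open cluster behind $e$ to depth $L$, with its letters and inward values of $V^i$. Color an open edge by $(w_e,w_{\bar e})$, and a closed edge by a blank.

Each outgoing $w_e$ is determined by $V^i_e$, the letter, the other states and the other open inputs. For large $L$, by (\ref{residual}), it adds at most $\epsilon$ to the entropy of a node label. The entropy of the letter and the open inputs, plus $\E\ln W(y)$ at a variable, equals the sum of the individual input entropies minus the node divergence in $B_s(w)$. The edge entropy is
\[
h(s)+s\{H(w_e)+H(w_{\bar e})-I(w_e;w_{\bar e})\}.
\]
The individual entropies cancel in $F$, and the states contribute $2jh(s)-jh(s)$. Thus $F\le-B_s(w)+jh(s)+2j\epsilon$. Finally, $B_s(w)\to B_s(\cM^i)$ as $L\to\infty$. Since $\eta_0<\eta$, the claim follows from (\ref{loss}) for small $\gamma$ and $\epsilon$.
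\end{proof}

\subsection{Reduction to a local rule}
\begin{proposition}\label{certificate}
Let $Q$ be a process, let $0<t\le1$, and let $r_n\ge r_0$. Suppose that, on each fixed ball, the total variation distance between the depth-$r_n$ coloring of $Q$ and the Markov chain of $\Gamma_{r_n}(Q)$ tends to zero. For any $t$-solutions of these types, with $b$ the depth-$r_0$ color,
\[
g(Q)\le jh(t)-\limsup_n\{B_t-6jI(\nu;\hat\nu|b)\}.
\]
\end{proposition}
\begin{proof}
We may pass to a subsequence attaining the upper limit, and assume that this limit is not $-\infty$. The chain rule gives
\[
B_t\le\max_y|\ln W(y)|+2jI(\nu;\hat\nu),\qquad
I(\nu;\hat\nu)\le\ln|\cA_{r_0}|+I(\nu;\hat\nu|b).
\]
All these quantities are therefore bounded. Along a further subsequence, $B_t\to B_*$ and $I(\nu;\hat\nu|b)\to\eta$. Fix $\epsilon>0$.

\emph{Step 1: thinning.} Fix $n$ and take the Markov chain. Give its edges independent uniform marks in $[0,1]$, and call an edge $s$-open if its mark is at most $s$. Supply independent observations on the edges entering a finite subtree. On its other directed edges, compute the posterior of the color from behind, using the letters and the $t$-open edges.

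The equations for a $t$-solution make these laws consistent as the subtree grows. They define invariant messages $\nu_e$ on $\mathbb T$. We include the colors and marks behind $e$ in its past. Given the labels and marks of a finite subtree, the pasts of its entering edges are independent, and the law of each depends only on the color of that edge.

For $s\le t$, let $\cL^{s,L}_e$ be generated by all marks behind $e$, the letters of the $s$-open cluster behind $e$, and the inward messages in that cluster at depth at least $L$. The edge $e$ itself has depth zero. Put $\cL^s=\bigcap_L\cL^{s,L}$. These systems are closed with respect to the $s$-open edges, and they increase with $s$.

By conditional independence, $B_s$ of any of these systems equals the functional of section 4.2 at the laws of its color posteriors. For $\cL^{s,0}$ the posterior is $\nu_e$. Each additional input raises a node divergence by at most $I(\nu;\hat\nu)$, so
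\[
B_s(\cL^{s,0})\ge B_t-2j(t-s)I(\nu;\hat\nu).
\]
Since $S\cL^{s,L}\subset\cL^{s,L+1}\subset\cL^{s,L}$, lemma \ref{monotone} and reverse martingale convergence give the same bound for $\cL^s$. Hence, for all $s<t$ close enough to $t$,
\begin{equation}
\liminf_nB_s(\cL^s)\ge B_*-\epsilon,\qquad
\limsup_nI(\cL^s_e;\cL^s_{\bar e}|b)\le\eta.\label{thinned}
\end{equation}
The second bound is data processing.

\emph{Step 2: locality, uniformly in $n$.} Let $u^s_e$ be the posterior vector of $b$ given $\cL^s_e$. The functions $m_n(s)=\E|u^s_e|^2+\E|u^s_{\bar e}|^2$ are bounded and nondecreasing. By Helly's theorem we may assume that $m_n\to m$ pointwise. Fix a continuity point $s<t$ of $m$ that satisfies (\ref{thinned}) and $h(s)\le h(t)+\epsilon$.

Let ${\cal F}_d$ record the labels and $s$-states behind $e$, up to and including the edges at depth $d$. Conditionally on ${\cal F}_d$, the vector $u^s_e$ is a function of the independent pasts of those edges. Expand it in its orthogonal Efron--Stein components $u_A$, indexed by sets $A$ of these pasts \cite{ES}.

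For $s'<s$, the vector $u^{s'}_e$ uses only the pasts joined to $e$ by $s'$-open paths. Given ${\cal F}_d$, the $s'$-states up to depth $d$ are independent of these pasts, and any given past is joined with probability at most $(s'/s)^d$. If $A$ contains an unjoined past, then $u_A$ is orthogonal to every function of the joined ones. It follows that
\[
\{1-(s'/s)^d\}\,\E\big|u^s_e-\E[u^s_e|{\cal F}_d]\big|^2
\le\E|u^s_e-u^{s'}_e|^2\le m_n(s)-m_n(s').
\]
Let $n\to\infty$, then $d\to\infty$, and then $s'\uparrow s$. We obtain
\begin{equation}
\lim_{d\to\infty}\limsup_n\E\big|u^s_e-\E[u^s_e|{\cal F}_d]\big|^2=0.\label{local}
\end{equation}
This is a uniform version of endogeny in the sense of \cite{AB}.

\emph{Step 3: passage to $Q$.} Take a subsequential weak limit of the object formed by $y$, the $s$-states and $u^s$. The independence properties of section 5.1 persist. Partition the simplex on $\cA_{r_0}$ into small convex cells whose boundaries are null in the limit, and let $\xi_e$ be the cell of $u^s_e$. Uniform continuity of entropy lets us arrange that $I(\cL^s_e;b|\xi_e)\le\epsilon/2$ for all $n$. By (\ref{thinned}),
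\begin{equation}
\limsup_nI(\cL^s_e;\cL^s_{\bar e}|\xi_e)<\eta+\epsilon.\label{feature}
\end{equation}

In the limit object, let $\cL$ be the smallest closed system that makes $\xi$ measurable. Before the limit, the corresponding system is contained in $\cL^s$. Lower semicontinuity and (\ref{feature}) give
\[
I(\cL_e;\cL_{\bar e})\le\liminf_nI(\cL^s_e;\cL^s_{\bar e})<I(\xi_e;\xi_{\bar e})+2(\eta+\epsilon).
\]
The node divergences of $\cL$ are at least those of $\xi$, and the latter converge. Together with (\ref{drop}), (\ref{thinned}) and (\ref{feature}), this gives $B_s(\cL)\ge B_*-\epsilon-2j(\eta+\epsilon)$. Lemma \ref{finite}, applied to the letters, states and $\xi$, supplies a finite coloring with
\begin{equation}
F\le-B_*+6j\eta+jh(t)+O(\epsilon).\label{colouring}
\end{equation}
Since $F$ is continuous on a fixed alphabet, we may take this coloring to be a rule of finite radius.

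Now apply the rules $\E[u^s_e|{\cal F}_d]$ to $Q$ with independent edge states, extending them by a constant on patterns of Markov probability zero. By the hypothesis and (\ref{local}), the resulting objects converge to the same limit when $n\to\infty$ and then $d\to\infty$. Composing the two rules, we conclude that a randomized rule of finite radius applied to $Q$ produces a type satisfying (\ref{colouring}).

\emph{Step 4: return to finite graphs.} For any fixed length, graphs with a positive fraction of their nodes on cycles up to that length have superexponentially small probability. Indeed, such a graph contains $\alpha N$ disjoint short cycles for some $\alpha>0$, and the expected number of such families is at most $C^N/(\alpha N)!$.

On any other graph with $\cN_\cO\ge1$, choose an $x$ counted by $\cN_\cO$ and apply the rule. Its empirical type concentrates, because each label depends on boundedly many independent states. If $\cO$ and the permitted fraction of short cycles are small, this type is as close as we wish to the one just constructed. The first moment bound shows that $g(Q)$ is at most the right hand side of (\ref{colouring}). Let $\epsilon\to0$.
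\end{proof}

\section{Evaluation of the exponents}
\subsection{The slope at $\rho=1$}
We first show that every realization of $\Gamma\in{\cal T}_r$ satisfies
\begin{equation}
D_N/N\to J(\Gamma).\label{slope}
\end{equation}
Formulas of this kind were proved under convexity assumptions in \cite{CKPZ,CHL}.

Let $Q$ be the Markov chain of $\Gamma$. Apply (\ref{cav1}) with $r_1=r$ and let $t\to1$. Limits of $t$-solutions are solutions, so compactness gives $\limsup D_N/N\le J(\Gamma)$.

Conversely, proposition \ref{certificate} with $r_n=r_0=r$ and $t=1$ gives $g(Q)\le-J(\Gamma)$, because $I(\nu;\hat\nu|b)=0$. The planted empirical process converges to $Q$ in probability, as in the proof of lemma \ref{tv}. Thus $\{\cN_\cO\ge1\}$ has planted probability tending to one. Data processing for this event gives $\liminf D_N/N\ge-g(Q)$, which proves (\ref{slope}).

\subsection{Proof of theorem \ref{main}}
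Monotonicity of $F_r$ follows from (\ref{gap}). By the first moment bound, the exponent of $\E\cN_\cO$ is at most $F(Q)$ in the limit of small $\cO$. Since $\cN_\cO^\rho\le\cN_\cO$, this settles the case $F(Q)=-\infty$.

Otherwise write $J_r=J(\Gamma_r(Q))$. Equations (\ref{planted}) and (\ref{slope}) give $0\le J_r\le\ln|{\cal X}|-F(Q)$. Fix $r_1$, $t$ and $r_0$. For each large $r$, choose a value of the random solution in proposition \ref{cavity} at which $B_t-6jI(\nu;\hat\nu|b)$ is at least its mean. Lemma \ref{tv} allows us to apply proposition \ref{certificate}, with the result
\[
g(Q)\le-\limsup_rJ_r+jh(t)+(1-t)j\ln|\cA_{r_1}|+F_{r_1}-F(Q)+\frac{6(F_{r_0}-F(Q))}{1-t}.
\]
Let $r_0\to\infty$, then $t\to1$, and then $r_1\to\infty$. This gives $g(Q)\le-\limsup_rJ_r$. H\"older's inequality,
\[
\E\cN_\cO^\rho\le(\E\cN_\cO)^\rho\Pr\{\cN_\cO\ge1\}^{1-\rho},
\]
now bounds the upper exponent by $\rho F(Q)-(1-\rho)\limsup_rJ_r$.

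For the other direction, fix $\cO$. For large $r$ and then large $N$, all planted configurations of $\Gamma_r(Q)$ have their empirical process in $\cO$. A change of measure and Jensen's inequality, followed by (\ref{planted}) and (\ref{slope}), give
\begin{equation}
\ln\E\cN_\cO^\rho\ge-D_N+\rho H(x|G,y)=N\{\rho F_r-(1-\rho)J_r\}+o(N).\label{lower}
\end{equation}
The lower exponent is therefore at least $\rho F(Q)-(1-\rho)\liminf_rJ_r$. Comparing the two bounds at $\rho=0$ shows that $J_r$ converges, and the theorem follows. \qed

\subsection{Proof of theorem \ref{codes} and its corollary}
\emph{Upper bounds.} The processes that satisfy the conditions defining ${\cal K}$ form a compact set on which $U$ is continuous. This set contains the empirical process of every contributing word. Cover it by finitely many neighborhoods, each small enough for theorem \ref{main} and the continuity of $U$ to apply within a prescribed error. Neighborhoods of processes with $F(Q)=-\infty$ can be made negligible. Subadditivity of $z\mapsto z^\rho$ gives the upper bound in (\ref{gallager}), since $\Gamma_r(Q)\in{\cal K}$ for $r\ge2$.

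For (\ref{exponent}), cover the compact subset on which $U\ge0$. On each neighborhood, H\"older's inequality gives
\[
\E\big[\Pr\nolimits_y\{\cN_\cO\ge1\}^\theta\big]
\le\Pr\{\cN_\cO\ge1\}^\theta\,
\Pr\nolimits_G\{\cN_\cO(G,y)\ge1\text{ for some }y\}^{1-\theta}.
\]
Apply theorem \ref{main} at $\rho=0$ to the first factor, and its version with unobserved $y$ to the second. The resulting exponent is the limit of $-\theta J-(1-\theta)J_0$ along $\Gamma_r(Q)$, which is at most $-\theta E_\theta$.

\emph{Lower bounds.} We need realizations that obey the constraints exactly. Let $y_+\in{\cal Y}$ maximize $P(y|1)/P(y|0)$. Mix $\Gamma$ with a small multiple of the type in which $y\equiv y_+$ and $x$ is a uniform codeword of the tree. The weight constraint becomes strict because $\delta<1/2$. If the maximal ratio exceeds one, the constraint $U\ge0$ also becomes strict. Otherwise, channel symmetry forces $U=0$ throughout ${\cal K}$. Approximate the mixture by rational types with the same support, fill the bounded remainder with $x=0$, and diagonalize.

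For these realizations, the argument of (\ref{lower}) with the additional term $N\rho\lambda U$ proves (\ref{gallager}). Next let $D_N^0$ be the divergence of the planted law of $G$ alone, so that $D_N^0/N\to J_0(\Gamma)$ by (\ref{slope}). When $U\ge0$, the planted $y$ always lies in the error event. Changing measure in $G$, and in $y$ given $G$, yields
\[
\ln\E P_\delta^\theta\ge-D_N^0-\theta(D_N-D_N^0).
\]
This proves (\ref{exponent}). \qed

\begin{proof}[Proof of corollary \ref{typical}]
For small $\delta$, every code has a word of weight at least $\delta N$, because its rate is positive. Hence $P_\delta\ge e^{-CN}$, and $E_\theta$ increases to a finite $E_*$ as $\theta\downarrow0$. For $j\ge3$ and small $\delta$, the minimum distance is at least $\delta N$ with probability tending to one \cite{Gal63,RU}. Markov's inequality for $P_\delta^\theta$ with small $\theta$ gives the first claim.

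Suppose that the event $\{P_\delta\ge e^{-N(E_*+\epsilon)}\}$ had probability at most $e^{-\alpha N}$ along a subsequence. Then $E_\theta\ge\min\{\alpha/\theta,E_*+\epsilon\}$, which is false for small $\theta$. Its probability is therefore $e^{-o(N)}$. Apply the concentration inequality to the transposition distance from this event. With probability tending to one, $G$ is within $o(N)$ transpositions of a graph in it. Deleting the affected checks leaves a code that contains the code of that graph.
\end{proof}

\section{Summary and discussion}
We have shown that, for regular ensembles over finite alphabets, the exponent of a fractional moment is affine on $0\le\rho\le1$ once all local statistics are fixed. This explains why a comparison at $\rho=1$ can govern the whole interval. Curvature in $\rho$ arises only from the change of the dominant type. Exact observation of the colors has $B=-F$ and gives a line of slope zero, the analogue of the solution RS2 of \cite{Kab}. Sparse graphs can have further solutions, and (\ref{J}) selects among all of them.

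Theorem \ref{main} makes no use of parity checks. The covering argument of section 6.3 applies equally to any partition function with strictly positive variable weights and strictly positive symmetric check weights. For these models, bounded differences give $|\rho^{-1}\ln\E Z^\rho-\E\ln Z|\le C\rho N$. Letting $\rho\to0$ shows that the quenched free energy density converges, without the convexity required by interpolation. Likewise, when there is no observed letter, theorem \ref{main} and concentration show that a process can be approximated on almost all large random graphs exactly when $F(Q)>-\infty$ and $J(Q)=0$. This characterizes, for finite alphabets, the typical processes studied in \cite{BS,BBS}.

Three limitations remain. First, we have no rate of convergence in the depth $r$. Second, we have not proved that the optimum in theorem \ref{codes} equals the single RS expression evaluated numerically in \cite{Kab}. Third, the converse for individual typical codes allows the deletion of $o(N)$ checks. The averaged exponents (\ref{gallager}) and (\ref{exponent}) need no such modification.

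\appendix
\section{Proof of proposition \ref{cavity}}
\paragraph{Partial observation and pinning.}
In the planted ensemble, hide $\lfloor\sqrt N\rfloor$ random nodes of each kind, and keep each edge independently with probability $t$. Observe the letters $y$ of the visible variables and the graph $G_t$ of kept edges between visible nodes. A visible socket is \emph{free} if it has no observed edge. Write $Y_u$ for the label of node $u$, and $Y$ for all the labels.

Following \cite{Mon08}, we also reveal the labels of $\ell$ independent uniform nodes. Let $H_\ell$ be the conditional entropy of the label of one further uniform node. This sequence is bounded and decreasing, so we can choose $\ell\le N^{1/4}$ with $H_\ell-H_{\ell+\lfloor N^{1/8}\rfloor}\to0$. Denote the full observation by $O$. By the chain rule and Pinsker's inequality:
\begin{itemize}
\item[(P)] Given $O$, the labels of any fixed number of uniform nodes are asymptotically independent in mean total variation.
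\end{itemize}
The same holds for uniform free sockets and observed edges, as these form a positive fraction. The revealed labels and the edges at hidden nodes change the entropies and divergences of the whole graph by $O(\sqrt N\ln N)=o(N)$. We neglect them in such quantities. Colors of limiting frequency zero are likewise negligible.

\paragraph{Cavity equations.}
Let $\pi_N$ and $\hat\pi_N$ be the empirical laws of the posterior color vectors at the free variable sockets and free check sockets. Their means tend to $\Ge$. Pass to a subsequence that attains $\limsup D_N/N$ and along which this pair converges in law to a random pair $(\pi,\hat\pi)$.

Make one random hidden variable visible. Its label is asymptotically $\Gv$-distributed and independent of $O$ and the visible labels. Each of its sockets is attached, with probability $t+o(1)$, to a uniform free socket of the same color. By (P), the joint law of its label and its partners given $O$ is asymptotically $\Gv(y,a)\prod_i\hat\nu_i(a_i)/\Ge(a_i)$ relative to uniform partners. Its posterior is thus the one in the definition of a $t$-solution, with input law $\hat\pi_N$.

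Apply (P) with one additional uniform node. It shows that this operation changes the other posterior marginals by $o(1)$ on average, so it asymptotically preserves $(\pi_N,\hat\pi_N)$. On the other hand, the new variable is exchangeable with the other visible variables. The posterior at one of its free sockets is therefore a sample from the new $\pi_N$. Testing this identity against continuous functions of $(\pi_N,\hat\pi_N)$ shows that the variable equation holds almost surely in the limit. Making a check visible gives the other equation.

The same argument shows that the mean posterior entropies of a variable label, a check label and an observed edge color tend to $\E H_{\rm v}$, $\E H_{\rm c}$ and $\E H_{\rm e}$.

\paragraph{Entropy of the posterior.}
Draw $n$ independent samples of $Y$ given $O$, and regard them as one labeling of $G_t$ by $n$-tuples. Its entropy given $G_t$ is at least $nH(Y|O)$. The divergence of $G_t$ from its unplanted law is $O(N)$. A change of measure and the first moment count for partial matchings therefore give
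\[
nH(Y|O)\le N\,\E\Big[H^{(n)}_{\rm v}+\frac jkH^{(n)}_{\rm c}-tjH^{(n)}_{\rm e}\Big]+CN+o(N).
\]
Here the $H^{(n)}$ are the entropies of the empirical laws of the tuples on variables, checks and observed edges, and $C$ does not depend on $n$.

By (P), each empirical law concentrates at the average of the $n$-fold products of the corresponding posterior marginals. The entropy of such a mixture is $n$ times the mean marginal entropy, up to $O(\ln n)$, since the frequencies in a tuple are sufficient for the mixing index. Divide by $nN$, and let $N\to\infty$ and then $n\to\infty$. This gives
\[
\limsup_N\frac1NH(Y|O)\le\E\Big[H_{\rm v}+\frac jkH_{\rm c}-tjH_{\rm e}\Big].
\]
Let $D_{N,t}$ be the divergence of $G_t$ and the visible letters from their unplanted law. Counting as in (\ref{planted}),
\[
D_{N,t}=H(Y|O)-N\{F_r+(1-t)jH(\Ge)\}+o(N).
\]
By (\ref{bethe}), we conclude that $\limsup D_{N,t}/N\le\E B_t$.

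\paragraph{The unobserved edges.}
Up to $o(N)$, the difference $D_N-D_{N,t}$ is the conditional divergence of the remaining edges. Conditioning also on the depth-$r_1$ labels can only increase it. A uniform matching of $m$ pairs of sockets with equal color counts preserves these colors with probability at least $|\cA_{r_1}|^{-m}$. The chain rule and (\ref{gap}) therefore give
\[
D_N-D_{N,t}\le N\{(1-t)j\ln|\cA_{r_1}|+F_{r_1}-F_r\}+o(N).
\]
This proves (\ref{cav1}).

Finally, let $[\nu]$ denote the cell of $\nu$ in a finite partition whose boundaries are almost surely null for $\pi$ and $\hat\pi$. By (P), the empirical law of posterior and color at the free variable sockets approaches $\pi(d\nu)\nu(a)$, and similarly at the checks. The remaining edges are uniform within the depth-$r$ colors. Their empirical law of $([\nu],b,[\hat\nu])$ thus converges to the law induced by the solution.

Given $O$ and the depth-$r_0$ labels, a uniform matching that preserves only $b$ produces this empirical law with probability at most
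\[
\exp\{-(1-t)jN\,I([\nu];[\hat\nu]|b)+o(N)\}.
\]
There are only polynomially many empirical laws. Data processing and (\ref{gap}) now give $(1-t)j\,\E I([\nu];[\hat\nu]|b)\le F_{r_0}-F_r$. Refining the partition proves (\ref{cav2}). \qed

\end{document}
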